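# Empirical Risk Minimization: Stability at the Left-Out Example Controls the Whole Solution and Determines How Many Examples Can Be Changed

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Niyogi, Poggio and Rifkin tied the consistency of Empirical Risk Minimization (ERM) to *CV$_{loo}$ stability*: one example is removed, and the change of loss is measured at that example only. We ask what this narrow test says about the solution as a whole, and about larger perturbations. Our answers assume nothing about the hypothesis space beyond a bounded loss.

(a) The effect of an example on the loss at *any other* point is bounded by effects of examples on their *own* losses. Deleting or replacing $k$ random examples moves the loss function of ERM in $L_1$ by at most a universal constant times $\sqrt k$ times the CV$_{loo}$ constant. This is optimal.

(b) Every CV$_{loo}$ stable ERM tolerates the replacement of $o(n)$ of its $n$ examples, but in general the deletion of only $O(\sqrt n)$. At stability rate $\gamma_n$, the threshold for deletion is $\sqrt n/\gamma_n$. All three thresholds are exact.

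## 1 Introduction

A learning map is well-posed when its solution depends continuously on the training set. Any definition of stability must therefore say how much of the training set is perturbed, and where the old and new solutions are compared.

The *hypothesis stability* of Devroye and Wagner [8], later used in [4, 11], deletes one example and compares the solutions at a fresh point. The *uniform stability* of Bousquet and Elisseeff [4] compares them at every point. Kutin and Niyogi [13] studied many intermediate notions. Mukherjee, Niyogi, Poggio and Rifkin [14] singled out CV$_{loo}$ stability, which compares the solutions only at the deleted example, as the notion that corresponds to consistency of ERM. Shalev-Shwartz et al. [17] showed that ERM can be stable in this sense even when uniform convergence fails.

For a general algorithm, CV$_{loo}$ stability is not a continuity property at all. An example in [14] keeps its prediction at the deleted point and reverses it everywhere else. For ERM on a uniform Glivenko–Cantelli (uGC) class, hypothesis stability was conjectured in [14], and recorded as known in the convex, realizable and finite cases.

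The closest subsequent results also restrict the hypothesis space. Caponnetto and Rakhlin [5] proved that on a Donsker class the $o(n^{-1/2})$-minimizers of the empirical risk have vanishing diameter, so that $o(\sqrt n)$ changes, even adversarial ones, are harmless. Their rates require further entropy and Gaussian approximation assumptions. Kur, Putterman and Rakhlin [12] reached non-Donsker classes under convexity and the square loss. Rubinstein and Simma [16] treated finite classes. Assumption-free stability is available through bagging [18], but bagging changes the algorithm.

We ask a question in which the hypothesis space does not appear.

*Suppose that all we know about ERM is its CV$_{loo}$ constant. How far can its solution move when $k$ random examples are deleted or replaced?*

One might expect no bound at all, since a minimizer over a nonconvex class can jump and ties can be broken arbitrarily. In fact there is a sharp answer, in three parts.

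1. For ERM, stability at the deleted example implies stability at other points, through an inequality that holds for every training set. This gives the conjecture of [14] with an optimal constant and without the uGC assumption.

2. At a fixed sample size, the worst possible displacement has order $\min\{1,\sqrt k\,\gamma\}$, where $\gamma$ bounds the expected generalization gap, or essentially equivalently the CV$_{loo}$ constant.

3. For a fixed problem and growing $n$, replacing examples is much safer than deleting them. The respective thresholds are $n$ and $\sqrt n/\gamma_n$.

Several of our tools have precedents. In smooth problems the influence of one example on another is a positive semidefinite kernel, so its diagonal dominates it, as with the hat matrix of least squares [7]. Theorem 3.1 is an analogue that needs no smoothness. Treating a block of examples as one example follows Peres [15]. Kane [10] proved a related square-root law for intersections of halfspaces. Tilting the data at scale $n^{-1/2}$ comes from work on fluctuations [1, 6], and Lemma 4.2 uses Ingster's second moment calculation [9].

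Section 2 gives the definitions. Section 3 treats a fixed sample size. Section 4 proves the sufficiency and then the necessity of the asymptotic thresholds. Section 5 discusses the results.

## 2 Background: ERM and stability

### 2.1 Empirical Risk Minimization

Let $\mu$ be a distribution on $Z$. We identify a hypothesis $f$ with its loss function $\ell=V(f,\cdot)$. The loss class $\mathcal L$ is any nonempty set of measurable functions $Z\to[0,1]$. Every such class arises from the square loss, with $f=\sqrt\ell$ and $y=0$. We write

$$I[h]=\int h\,d\mu,\qquad \|h\|=I[|h|],\qquad \langle h,v\rangle=I[hv],\qquad I^*=\inf_{\ell\in\mathcal L}I[\ell].$$

For binary classification, $\|\ell-\ell'\|$ is the probability that the two classifiers disagree.

For a sample $S$, put

$$L_S(h)=\sum_{z\in S}h(z),\qquad \Phi(S)=\inf_{\ell\in\mathcal L}L_S(\ell).$$

We write $S+U$ for the concatenation of two samples. Samples are i.i.d. from $\mu$ unless we say otherwise.

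**Definition 2.1** *ERM is any symmetric map $S\mapsto\ell_S\in\mathcal L$ with $L_S(\ell_S)\le\Phi(S)+\xi_{|S|}$, where $\xi_n$ is a fixed nonincreasing sequence tending to zero. It is exact if $\xi_n=0$ for all $n$.*

This is the almost-ERM of [14], with $\xi_n=n\varepsilon_n^E$. No rule is imposed on ties. We assume that $\Phi$ and $(S,z)\mapsto\ell_S(z)$ are measurable. A *problem* consists of $\mathcal L$, $\mu$ and an ERM map.

For $|S|=n$ define

$$e_n=\mathbb E I[\ell_S]-I^*,\qquad o_n=I^*-\tfrac1n\mathbb E\Phi(S),\qquad g_n=e_n+o_n .$$

Both $e_n$ and $o_n$ are nonnegative. For exact ERM, $g_n$ is the expected difference between test error and training error.

### 2.2 Stability

For a sample $B$ and an example $z$, let

$$\Delta(B,z)=\ell_B(z)-\ell_{B+z}(z).$$

**Definition 2.2** *The CV$_{loo}$ constant is $\beta_n=\mathbb E|\Delta(B,z)|$, with $|B|=n-1$. A problem is CV$_{loo}$ stable if $\beta_n\to0$.*

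Since the loss is bounded, this is equivalent to the definition by convergence in probability in [14].

**Definition 2.3** *For $1\le k<n$, let $B,U,U'$ be independent samples of sizes $n-k,k,k$. Put*

$$\mathrm{Del}(n,k)=\mathbb E\|\ell_{B+U}-\ell_B\|,\qquad \mathrm{Rep}(n,k)=\mathbb E\|\ell_{B+U}-\ell_{B+U'}\|.$$

*A problem tolerates $k_n$ deletions if $\mathrm{Del}(n,k_n)\to0$. It tolerates $k_n$ replacements if $\mathrm{Rep}(n,k_n)\to0$.*

Hypothesis stability is tolerance of one deletion. Tolerance of every sequence of $o(n)$ replacements corresponds to *noise stability* in the sense of [2].

## 3 Stability of ERM at a fixed sample size

### 3.1 Probabilistic preliminaries

We use the following standard facts [3, 19].

- A function of $N$ independent variables that changes by at most $1$ when one variable changes has variance at most $N/4$.
- Total variation distance satisfies $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Also $\mathrm{KL}\le\chi^2$.
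- For independent uniform signs $\sigma_j$, $\mathbb E|\sum\sigma_jd_j|\ge(\frac12\sum d_j^2)^{1/2}$ (Khintchine's inequality).

The sequence $o_n$ is nonincreasing. Indeed, if $S^i$ denotes $S$ without its $i$th example, then $\sum_i\Phi(S^i)\le(n-1)\Phi(S)$.

Fix a sample $B$, write $\xi=\xi_{|B|}$, and define

$$a(z)=L_B(\ell_{B+z})-L_B(\ell_B),\qquad b(z)=L_{B+z}(\ell_B)-L_{B+z}(\ell_{B+z}).$$

Both are at least $-\xi$, and their sum is $\Delta(B,z)$. Hence

$$\Delta(B,z)\ge-2\xi,\qquad a(z),\,b(z)\le\Delta(B,z)+\xi. \tag{1}$$

The first inequality is the almost positivity of [14]. The next lemma is also essentially theirs.

**Lemma 3.1** *We have $|\beta_n-(e_{n-1}+o_n)|\le4\xi_{n-1}$. In particular, a problem is CV$_{loo}$ stable if and only if $g_n\to0$. For exact ERM, $\beta_{n+1}\le g_n\le\beta_n+\beta_{n+1}$.*

PROOF: By symmetry, $\mathbb E\Delta(B,z)=I^*+e_{n-1}-\frac1n\mathbb EL_S(\ell_S)$, where $S=B+z$. This lies between $e_{n-1}+o_n-\xi_n/n$ and $e_{n-1}+o_n$. By (1), $\mathbb E\Delta\le\mathbb E|\Delta|\le\mathbb E\Delta+4\xi_{n-1}$. The remaining claims follow because $e_n,o_n\ge0$ and $o_{n+1}\le o_n$. □

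**Lemma 3.2** *Let $h$ be a bounded function, $c$ a real number, and $W$ a sample of size $k$. Then*

$$\|h-I[h]\|\le\sqrt{8/k}\;\mathbb E|L_W(h)+c|,\qquad \|h\|\le\frac4{\sqrt k}\,\mathbb E|L_W(h)|.$$

PROOF: Let $W=(z_j)$, take an independent copy $(z_j')$, and put $d_j=h(z_j)-h(z_j')$. The $d_j$ are independent and symmetric. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give

$$2\,\mathbb E|L_W(h)+c|\ge\mathbb E\Big|\sum d_j\Big|\ge\mathbb E\Big(\tfrac12\sum d_j^2\Big)^{1/2}\ge\sqrt{k/2}\;\mathbb E|d_1|\ge\sqrt{k/2}\;\|h-I[h]\|.$$

For the second claim, take $c=0$ and add $|I[h]|\le\mathbb E|L_W(h)|/k$. □

### 3.2 Stability at the left-out example implies stability elsewhere

The first result involves no probability.

**Theorem 3.1** *For every sample $B$ and all $z,z'\in Z$, with $\xi=\xi_{|B|}$,*

$$-\Delta(B,z)-\Delta(B+z,z')-3\xi\;\le\;\ell_B(z')-\ell_{B+z}(z')\;\le\;\Delta(B,z)+\Delta(B,z')+3\xi.$$

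PROOF: On the sample $B+z'$, the function $\ell_{B+z}$ cannot beat $\ell_{B+z'}$ by more than $\xi$. Therefore

$$\ell_B(z')-\ell_{B+z}(z')-a(z)=L_{B+z'}(\ell_B)-L_{B+z'}(\ell_{B+z})\le b(z')+\xi.$$

The upper bound follows from (1).

For the lower bound, let $\ell=\ell_{B+z+z'}$. Comparing $\ell$ with $\ell_B$ on $B+z+z'$ gives

$$\ell(z')-\ell_B(z')\le L_{B+z}(\ell_B)-L_{B+z}(\ell)+\xi\le b(z)+2\xi.$$

Substitute $\ell(z')=\ell_{B+z}(z')-\Delta(B+z,z')$ and use (1). □

REMARKS:

1. Suppose that exact ERM satisfies $\mathbb P\{\Delta>\beta\}\le\delta$ at sizes $n$ and $n+1$. Then deleting one example changes the loss at a fresh point by more than $2\beta$ with probability at most $3\delta$.

2. If exact ERM has $\Delta\le\beta$ for all samples of these two sizes, then it is uniformly stable with constant $2\beta$.

3. The proof is unchanged if a fixed penalty $\Omega(\ell)$ is added to every $L_S(\ell)$.

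### 3.3 Deleting or replacing $k$ examples

Changing $k$ examples one at a time would cost a factor $k$. We obtain $\sqrt k$ by testing the solutions on a fresh block $W$ of $k$ examples. The key observation is that every $\ell\in\mathcal L$ satisfies

$$L_W(\ell)\ge\Phi(B+W)-L_B(\ell). \tag{2}$$

As functions of $W$, all hypotheses thus lie above translates of one common function. For solutions of ERM the mean slack is small, which forces them to be close to each other.

**Theorem 3.2** *For every problem and all $1\le k<n$,*

$$\mathrm{Del}(n,1)\le e_{n-1}+e_n+2o_n+4\xi_{n-1}, \tag{3}$$

$$\mathrm{Del}(n,k)\le4\sqrt k\,(g_{n-k}+g_n)+16\,\xi_{n-k}, \tag{4}$$

$$\mathrm{Rep}(n,k)\le8\sqrt k\,g_n+6\,\xi_n. \tag{5}$$

*For exact ERM, (3) reads $\mathrm{Del}(n,1)\le\beta_n+g_n\le2\beta_n+\beta_{n+1}$.*

PROOF: Put $S=B+U$ and $S'=B+U'$, and let $W$ be a further independent sample of size $k$. By symmetry,

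$$\mathbb EL_B(\ell_S)=\tfrac{n-k}n\,\mathbb EL_S(\ell_S)\le\tfrac{n-k}n\,\mathbb E\Phi(S)+\xi_n.$$

Since $B+W$ has the same law as $S$,

$$\mathbb E[\Phi(B+W)-L_B(\ell_S)]\ge k(I^*-o_n)-\xi_n. \tag{6}$$

*Deletion.* We have $L_B(\ell_B)\le L_B(\ell_S)+\xi_{n-k}$. Applying (2) to both solutions gives

$$\min\{L_W(\ell_B),L_W(\ell_S)\}\ge\Phi(B+W)-L_B(\ell_S)-\xi_{n-k}.$$

The two quantities in the minimum have means $k(I^*+e_{n-k})$ and $k(I^*+e_n)$. From $|x-y|=x+y-2\min\{x,y\}$ and (6),

$$\mathbb E|L_W(\ell_B-\ell_S)|\le k(e_{n-k}+e_n+2o_n)+4\xi_{n-k}.$$

For $k=1$ this is (3). For general $k$, apply Lemma 3.2 conditionally on $(B,U)$ and use $o_n\le o_{n-k}$. This gives (4).

*Replacement.* Let

$$Y=L_W(\ell_S)+L_B(\ell_S)-\Phi(B+W),$$

and define $Y'$ in the same way from $\ell_{S'}$. Both are nonnegative by (2), and both have mean at most $kg_n+\xi_n$ by (6).

With $h=\ell_S-\ell_{S'}$ we have $Y-Y'=L_W(h)+L_B(h)$, and the last term does not depend on $W$. Lemma 3.2, applied conditionally on $(B,U,U')$, gives

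$$\mathbb E\|h-I[h]\|\le2\sqrt{8/k}\,(kg_n+\xi_n).$$

Finally $\mathbb E|I[h]|\le2e_n$, since both risks are at least $I^*$. Adding the two bounds proves (5). □

REMARKS:

1. We always have $g_n\le\mathbb E\sup_\ell|I[\ell]-L_S(\ell)/n|+\xi_n/n$. Thus every ERM on a uGC class has distribution-independent hypothesis stability, as conjectured in [14].

2. For classifiers of VC dimension $d$, that expected supremum is $O(\sqrt{d/n})$ [3]. For exact ERM and $k\le n/2$, both displacements are then $O(\sqrt{kd/n})$, whatever the noise and the tie-breaking rule. For real-valued losses, the Rademacher average of $\mathcal L$ takes the place of $\sqrt{d/n}$.

3. Suppose that $\ell_S$ exactly minimizes $L_S+\Omega$, for any penalty $\Omega$. Including $\Omega$ in $Y$ and in $\Phi$ gives $\mathbb EY=kG$, where $G$ is the expected generalization gap of the penalized method. Hence $\mathbb E\|h-I[h]\|\le6\sqrt k\,G$ for every such method.

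### 3.4 The bounds are optimal

The constant in (3) cannot be improved. Let $Z=\{0,1,2\}$ and $\mu\{1\}=\mu\{2\}=p$. Let $\mathcal L$ consist of the indicators of $\{1\}$ and of $\{2\}$, and break ties by the parity of the sample size. For fixed $n$ and $p\to0$,

$$e_{n-1}=e_n=0,\qquad o_n=p+O(p^2),\qquad \mathrm{Del}(n,1)=2p+O(p^2).$$

The order of (4) and (5) is also optimal, at every level of stability.

**Theorem 3.3** *There is a universal $c>0$ with the following property. For all $n\ge32$, $1\le k\le n/2$ and $0<\gamma\le1$, some exact ERM on a finite class has $g_n\le g_{n-k}\le\gamma$ and*

$$\min\{\mathrm{Del}(n,k),\mathrm{Rep}(n,k)\}\ge c\min\{1,\sqrt k\,\gamma\}.$$

PROOF: Put $m=n-k\ge16$. Suppose first that $\gamma\ge4/\sqrt m$, and set $x=\gamma m/4\in[\sqrt m,m/4]$. Let $X$ be binomial with parameters $(m,\frac12)$, and define

$$u=\lceil m/2+x\rceil,\qquad q=\mathbb P\{X\ge u\},\qquad N=\lceil2/q\rceil.$$

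Take $\mu$ uniform on $\{0,1\}^N$. Let $\mathcal L$ be the $N$ coordinate functions, with ties going to the smallest index. All risks equal $\frac12$, and distinct hypotheses are at distance $\frac12$. The *score* of a coordinate is its number of zeros. The scores on $B$ are independent copies of $X$.

For $y\ge u$, the ratio of the binomial probabilities at $y+1$ and $y$ is $(m-y)/(y+1)\le r$, where $r=1-2x/m$. Thus

$$\mathbb P\{X\ge y+t\}\le r^t\,\mathbb P\{X\ge y\}\qquad(y\ge u,\ t=1,2,\dots). \tag{7}$$

Since $Nq\le3$, the expected largest score is at most $u+3m/(2x)\le m/2+3x$. Hence $g_n=o_n\le o_m=g_m\le\gamma$.

The number of scores at least $u$ is binomial with mean at least $2$. By the one-sided Chebyshev inequality, it is at least $2$ with probability at least $\frac13$. Work on this event, and condition on the identity of the leader and on all the other scores. The leader's score then has the law of $X$ given $X\ge y$, where $y\ge u$ is the least score with which it would win.

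Put $t=\lceil\sqrt k\rceil$, and call $B$ *close* if the leader's score is less than $y+t$. By (7),

$$\mathbb P\{B\text{ is close}\}\ge\tfrac13(1-r^t)\ge c_1\min\{1,\sqrt k\,\gamma\}.$$

Fix a close $B$. The leader loses on $B+U$ if the runner-up outscores it on $U$ by at least $t$. That difference of scores has the law of $\mathrm{Bin}(2k,\frac12)-k$. The probability that it is at least $t$ is positive for each $k$ and has a positive limit, so it is at least a universal $c_2\in(0,\frac12]$. This proves the bound on $\mathrm{Del}$.

Any other coordinate can win on $B+U$ only by strictly outscoring the leader on $U$, which has probability at most $\frac12$. So no coordinate wins with conditional probability above $1-c_2$. The winners on $B+U$ and $B+U'$ therefore differ with conditional probability at least $c_2$. This proves the bound on $\mathrm{Rep}$.

If $\gamma<4/\sqrt m$, take the example for $4/\sqrt m$ and multiply all losses by $\gamma\sqrt m/4$. Since $k\le m$, the displacements are at least a constant times $\sqrt k\,\gamma$. □

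## 4 Stability rates and the number of examples that can be changed

Theorem 3.2 allows $o(g_n^{-2})$ changes, which may be very few if convergence is slow. However, the class in Theorem 3.3 depends on $n$. A fixed CV$_{loo}$ stable problem is also stable at sample sizes far below $n$, and this permits many more changes.

We will show that if a perturbation moves the optimal *value* $\Phi$ by $o(\sqrt n)$, apart from a deterministic shift, then it moves the *solution* by $o(1)$.

### 4.1 Recovering the solution from optimal values

Let $\mathcal V$ be the set of probability densities $v$ with respect to $\mu$ such that $v\le2$. Fix $v\in\mathcal V$ and $p\in(0,1]$. To *tilt* a sample, replace each example independently, with probability $p$, by a draw from $v\mu$.

The tilted sample is i.i.d. from $\tilde\mu=(1-p+pv)\mu$. Since $\chi^2(\tilde\mu\,\|\,\mu)\le p^2$,

$$\mathrm{TV}(\tilde\mu^N,\mu^N)\le p\sqrt{N/2}. \tag{8}$$

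Write $\rho_n=g_{n-1}+g_n+\xi_{n-1}$. The letter $C$ denotes universal constants.

**Lemma 4.1** *Let $|S|=n\ge2$ and $pn\ge1$, and let $\tilde S$ be the tilted sample. Put $\Psi_S=(\Phi(\tilde S)-\Phi(S))/(pn)$. Then*

$$\mathbb E\big|\langle\ell_S,v\rangle-I^*-\Psi_S\big|\le C\big(\rho_n+p\sqrt n+(pn)^{-1/2}\big).$$

PROOF: Let $A(\ell)=(L_{\tilde S}(\ell)-L_S(\ell))/(pn)$. Almost minimality on the two samples gives

$$A(\ell_{\tilde S})-\xi_n\le\Psi_S\le A(\ell_S)+\xi_n.$$

Consequently

$$\mathbb E|\Psi_S-A(\ell_S)|\le\mathbb EA(\ell_S)-\mathbb EA(\ell_{\tilde S})+3\xi_n. \tag{9}$$

Given $S$, the variable $A(\ell_S)$ has mean $\langle\ell_S,v\rangle-L_S(\ell_S)/n$ and variance at most $1/(pn)$. Since $\operatorname{Var}\Phi(S)\le n/4$, we also have $\mathbb E|L_S(\ell_S)/n-I^*|\le o_n+\xi_n+n^{-1/2}$. Therefore

$$\mathbb E\big|A(\ell_S)-\langle\ell_S,v\rangle+I^*\big|\le o_n+\xi_n+2(pn)^{-1/2}. \tag{10}$$

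It remains to bound $\mathbb EA(\ell_{\tilde S})$ from below. Given that an example was replaced, its original value is independent of $\tilde S$. By symmetry,

$$\mathbb EA(\ell_{\tilde S})=\mathbb E\big[\ell_{\tilde B+\zeta}(\zeta)-I[\ell_{\tilde B+\zeta}]\big],$$

where $\tilde B\sim\tilde\mu^{n-1}$ and $\zeta\sim v\mu$ are independent. By (8), substituting $B\sim\mu^{n-1}$ for $\tilde B$ changes this expectation by at most $2p\sqrt n$. Because $v\le2$,

$$\mathbb E\ell_{B+\zeta}(\zeta)\ge\mathbb E\langle\ell_B,v\rangle-2\beta_n\ge\mathbb E\langle\ell_S,v\rangle-2\beta_n-2\,\mathrm{Del}(n,1),$$

and $\mathbb EI[\ell_{B+\zeta}]\le I^*+2e_n$. Lemma 3.1 and (3) now give

$$\mathbb EA(\ell_{\tilde S})\ge\mathbb E\langle\ell_S,v\rangle-I^*-C\rho_n-2p\sqrt n.$$

Combining this with (9) and (10) proves the lemma. □

Lemma 4.1 controls one fixed linear measurement of the solution at a time. Passing from such measurements to a norm usually requires compactness. The next lemma uses the smallness of $o_m$, at a fixed size $m$, in its place.

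**Lemma 4.2** *Let $(\ell,\ell')$ be a random pair of elements of $\mathcal L$. Put*

$$h=\ell-\ell',\qquad e=\tfrac12\mathbb E\big(I[\ell]+I[\ell']\big)-I^*,\qquad w=\sup_{v\in\mathcal V}\mathbb E|\langle h,v\rangle|.$$

*Then, for every $m\ge1$,*

$$\mathbb E\|h\|\le w+2\big(e+o_m+\sqrt{2^mw}\,\big)^{1/2}.$$

PROOF: Swapping $\ell$ and $\ell'$ with probability $\frac12$ changes none of the quantities in the inequality. We may therefore assume that the pair is exchangeable.

Let $s=-(h-I[h])/2$. Then $|s|\le1$ and $I[s]=0$, so $1\pm s\in\mathcal V$. Swapping the pair reverses the sign of $s$, and hence

$$\mathbb E\langle\ell,s\rangle=\tfrac12\mathbb E\langle h,s\rangle=-\tfrac14\mathbb E\operatorname{Var}_\mu(h).$$

Given the pair, draw a sample $W$ of size $m$ from $(1+s)\mu$. Let $Q$ be the unconditional law of $W$. Since $\Phi(W)\le L_W(\ell)$,

$$\tfrac1m\mathbb E_Q\Phi(W)\le I^*+e-\tfrac14\mathbb E\operatorname{Var}_\mu(h). \tag{11}$$

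The density of $Q$ with respect to $\mu^m$ is $\mathbb E\prod_j(1+s(z_j))$. If $s'$ is an independent copy of $s$, then

$$\chi^2(Q\,\|\,\mu^m)=\mathbb E(1+\langle s,s'\rangle)^m-1\le2^m\,\mathbb E|\langle s,s'\rangle|\le2^mw.$$

For the last step, condition on $s'$ and use $4\langle s,s'\rangle=\langle h,1-s'\rangle-\langle h,1+s'\rangle$.

Since $0\le\Phi(W)/m\le1$, the left side of (11) is at least $I^*-o_m-\sqrt{2^mw}$. Thus

$$\mathbb E\operatorname{Var}_\mu(h)\le4\big(e+o_m+\sqrt{2^mw}\,\big).$$

The lemma follows from $\|h\|\le|\langle h,1\rangle|+\operatorname{Var}_\mu(h)^{1/2}$ and Jensen's inequality. □

### 4.2 Sufficient conditions

**Theorem 4.1** *Let a problem be CV$_{loo}$ stable, and let $k_n=o(n)$. Then it tolerates $k_n$ replacements. If also $k_ng_{n-k_n}=o(\sqrt n)$, it tolerates $k_n$ deletions. The convergence is uniform over any family of problems on which the hypotheses hold uniformly.*

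PROOF: Write $k=k_n$ and $S=B+U$. Let $T=B+U'$ in the case of replacement and $T=B$ in the case of deletion. Put $n'=|T|$ and

$$D=\Phi(S)-\Phi(T)-(n-n')I^*.$$

*The optimal value moves little.* For replacement, the variance bound applied conditionally on $B$ gives $\mathbb E|D|\le\sqrt k$. For deletion,

$$L_U(\ell_S)-\xi_{n-k}\le\Phi(S)-\Phi(B)\le L_U(\ell_B)+\xi_{n-k}.$$

The means of the two outer expressions differ by at most $k(e_{n-k}+o_n)+2\xi_{n-k}$. Also $\mathbb E|L_U(\ell_B)-kI^*|\le\sqrt k+ke_{n-k}$. Hence

$$\mathbb E|D|\le\sqrt k+2kg_{n-k}+3\xi_{n-k}.$$

In both cases $\mathbb E|D|=o(\sqrt n)$.

*Linear measurements move little.* Fix $\theta\in(0,1)$ and $v\in\mathcal V$, and put $p=\theta/\sqrt n$. For large $n$ we have $pn'\ge1$. Tilt each of the at most $2n$ examples underlying $(S,T)$, so that shared examples remain shared. Let $\tilde D$ be the value of $D$ on the tilted samples. Then

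$$\Psi_S-\frac{n'}n\Psi_T=\frac{\tilde D-D}{pn}.$$

By (8),

$$\mathbb E\min\Big\{1,\frac{|\tilde D-D|}{pn}\Big\}\le\frac{2\,\mathbb E|D|}{\theta\sqrt n}+\theta.$$

Apply Lemma 4.1 to $S$ and to $T$. Since $|\langle\ell_S-\ell_T,v\rangle|\le1$ and $|\langle\ell_T,v\rangle-I^*|\le1$, we obtain

$$\mathbb E|\langle\ell_S-\ell_T,v\rangle|\le C\big(\rho_n+\rho_{n'}+\theta+(\theta\sqrt n)^{-1/2}\big)+\frac{2\,\mathbb E|D|}{\theta\sqrt n}+\frac kn.$$

The right side does not depend on $v$. Let $n\to\infty$ and then $\theta\to0$. This shows that the quantity $w$ of Lemma 4.2, for the pair $(\ell_S,\ell_T)$, tends to zero.

*The solution moves little.* For this pair $e=(e_n+e_{n'})/2\to0$. Lemma 4.2 therefore gives

$$\limsup_n\mathbb E\|\ell_S-\ell_T\|\le2\sqrt{g_m}$$

for every $m$. Let $m\to\infty$. All the bounds depend on the problem only through the sequence $(g_j)$, which proves the uniformity. □

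### 4.3 Necessary conditions

The extra condition for deletion reflects a real effect. The advantage that a flexible family of hypotheses gains by overfitting depends on the sample size. Deletion changes that size, and replacement does not.

Call a sequence $\gamma_n\in(0,1]$ a *regular rate* if it is nonincreasing, tends to zero, and $\sqrt n\,\gamma_n$ is nondecreasing. For example, $n^{-\alpha}$ is regular for $0<\alpha\le\frac12$.

**Theorem 4.2** *Let $\gamma_n$ be a regular rate and $1\le k_n\le n/2$. Suppose that $k_n\gamma_n/\sqrt n$ does not tend to zero. Then there is an exact ERM on a uGC class with $\sup_\mu g_n=O(\gamma_n)$ which, for one fixed $\mu$, does not tolerate $k_n$ deletions.*

PROOF: Choose $c>0$ and sizes $2\le n_1<n_2<\cdots$ such that

$$k_{n_j}\gamma_{n_j}\ge c\sqrt{n_j},\qquad n_j\gamma_{n_{j+1}}\le1.$$

Put $m_j=\lfloor n_j/2\rfloor$. On $Z=[0,1]\times\{-1,1\}$, with points $(x,\sigma)$, let $\mathcal L$ consist of the constant $\frac12$, the function $\frac12+\frac\sigma4$, and all the functions

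$$\ell_{j,F}(x,\sigma)=\frac12+\frac\sigma4-\frac{\gamma_{n_j}}4\Big(\mathbf 1_F(x)-\frac{m_j}{n_j}\Big),\qquad F\subset[0,1],\ |F|\le m_j.$$

They take values in $[0,1]$. On a fixed sample each $j$ gives finitely many empirical risks, and these converge to the empirical risk of $\frac12+\frac\sigma4$ as $j\to\infty$. So an exact minimizer exists.

*The rate.* Take any distribution. Let $P$ and $P_n$ be the true and empirical laws of $x$, and put

$$R^2=\sum_x(P_n\{x\}-P\{x\})^2.$$

Considering the atomic and nonatomic parts of $P$ separately gives $\mathbb ER^2\le1/n$.

If $n_j\ge n$, then $\gamma_{n_j}|P_n(F)-P(F)|\le\gamma_n$. If $n_j<n$, the same quantity is at most $\gamma_{n_j}\sqrt{n_j}\,R\le\gamma_n\sqrt n\,R$. Therefore

$$\mathbb E\sup_{\ell\in\mathcal L}\Big|I[\ell]-\frac{L_S(\ell)}n\Big|\le\frac1{4\sqrt n}+\frac{\gamma_n}2=O(\gamma_n),$$

uniformly in the distribution. Thus $\mathcal L$ is uGC and $\sup_\mu g_n=O(\gamma_n)$.

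*The instability.* Let $\mu$ be uniform, so that the sampled values of $x$ are almost surely distinct. For a sample $T$, let $\Sigma_T$ be the sum of its signs. The best nonconstant hypothesis has total loss

$$\frac{|T|}2+\frac{\Sigma_T-H(|T|)}4,\qquad\text{where}\quad H(t)=\sup_i\gamma_{n_i}\Big(\min\{t,m_i\}-\frac{tm_i}{n_i}\Big)_+.$$

Take $n=n_j$ and $k=k_n$. In $H(n)$, the terms with $i\le j$ vanish and the others are at most $1$. On the other hand, the term $i=j$ gives

$$H(n-k)\ge\gamma_nk\,m_j/n\ge c\sqrt n/3.$$

Consider the event that $1<\Sigma_B<c\sqrt n/3$ and $\Sigma_U\ge0$. By the central limit theorem its probability is bounded below as $j\to\infty$. On this event $\ell_{B+U}$ is the constant $\frac12$, while $\ell_B$ is not. Every nonconstant member of $\mathcal L$ is at distance at least $\frac14$ from that constant. Hence $\mathrm{Del}(n_j,k_{n_j})$ does not tend to zero. □

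### 4.4 Main result

**Theorem 4.3** *Let $1\le k_n\le n/2$.*

*a) Every CV$_{loo}$ stable problem tolerates $k_n$ replacements if and only if $k_n=o(n)$.*

*b) Every CV$_{loo}$ stable problem tolerates $k_n$ deletions if and only if $k_n=O(\sqrt n)$.*

*c) For a regular rate $\gamma_n$, every problem with $g_n=O(\gamma_n)$ tolerates $k_n$ deletions if and only if $k_n=o(\sqrt n/\gamma_n)$.*

*The thresholds are unchanged if one considers only exact ERM on uGC classes. If the stability hypothesis is distribution-independent, so is the tolerance.*

PROOF: Sufficiency and uniformity follow from Theorem 4.1. For (c), note that $\gamma_{n-k_n}\le\sqrt2\,\gamma_n$, and that $\gamma_n\ge\gamma_1/\sqrt n$ forces $k_n=o(n)$.

For necessity in (a), take the two functions $\frac12$ and $\frac12+\frac\sigma4$, with $\sigma$ a uniform sign. Suppose that $k_n\ge cn$ along a subsequence. Along it, the event

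$$|\Sigma_B|\le\sqrt n,\qquad\Sigma_U>\sqrt n,\qquad\Sigma_{U'}<-\sqrt n$$

has probability bounded below for large $n$. On this event the two solutions are at distance $\frac14$.

Necessity in (c) is Theorem 4.2.

For necessity in (b), suppose that $k_n/\sqrt n$ is unbounded. Choose increasing $n_j$ with $k_{n_j}\ge2^j\sqrt{n_j}$. Then

$$\gamma_n=\sup_{j\ge1}2^{-j}\min\{1,\sqrt{n_j/n}\}$$

is a regular rate with $k_{n_j}\gamma_{n_j}\ge\sqrt{n_j}$, and Theorem 4.2 applies. □

REMARK: By Lemma 3.1, for exact ERM the hypothesis in (c) is the same as $\beta_n=O(\gamma_n)$. For instance, at CV$_{loo}$ rate $n^{-1/4}$ one may replace any $o(n)$ random examples, but in general delete only $o(n^{3/4})$.

## 5 Discussion

The results can be read from two points of view.

- **Inverse problems.** CV$_{loo}$ stability was proposed in [14] as a statistical counterpart of the condition number. Theorems 3.2 and 3.3 make this precise for ERM: the CV$_{loo}$ constant gives the optimal bound on the displacement of the whole loss function in terms of the size of a random perturbation. No compactness, convexity or uniqueness is needed.

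- **Learning theory.** Stability is normally used to prove generalization. For ERM, any bound on the expected generalization gap, however obtained, is also a bound on stability at new points. For example, in $K$-fold cross-validation of exact ERM over classifiers of VC dimension $d$, each fold's classifier disagrees with the full-sample classifier on an expected fraction $O(\sqrt{d/K})$ of inputs.

Some limitations and open questions remain.

1. Our perturbations are random. We make no claim about adversarial changes, which [5] handles for Donsker classes.

2. The converse of (3) is false. Let the labels be identically $1$ on a nonatomic input space, and consider the ERM over all classifiers that predicts $1$ only on the training points. Then $\mathrm{Del}(n,k)=0$ for every $k$, but $\beta_n=1$. For ERM, the test at the left-out example is therefore strictly stronger than the test at a fresh example.

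3. The thresholds of Theorem 4.3 are exact, but the speed of convergence given by our proof is slow, because of the factor $2^m$ in Lemma 4.2. We do not know whether exact ERM always satisfies $\mathrm{Rep}(n,k)\le C(e_n+o_{\lfloor n/k\rfloor})$. This would say that replacing a fraction $1/m$ of a large sample is controlled by the cost of leaving out one example among $m$. The case $k=1$ is (5).

## References

[1] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130, 1990.

[2] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90, 1999.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

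[5] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583, 2006.

[6] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2019.

[7] R. D. Cook and S. Weisberg. *Residuals and Influence in Regression*. Chapman and Hall, 1982.

[8] L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory*, 25(5):601–604, 1979.

[9] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] D. M. Kane. The average sensitivity of an intersection of half spaces. In *Proceedings of STOC*, 2014.

[11] M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11(6):1427–1453, 1999.

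[12] G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

[13] S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. In *Proceedings of UAI*, 2002.

[14] S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Statistical learning: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. MIT AI Memo 2002-024, revised 2003.

[15] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[16] B. Rubinstein and A. Simma. On the stability of empirical risk minimization in the presence of multiple risk minimizers. arXiv:1002.2044, 2010.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

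[18] J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600, 2023.

[19] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.
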